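# On Accelerating the Sharp Augmented Lagrangian Method for Nonconvex Problems at a Fixed Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex, nondifferentiable problems with equality constraints, and ask how many sharp augmented Lagrangian subproblems, each solved globally, are needed when the penalty parameter may not grow. Suppose that some dual solution has penalty $\kappa$ and a multiplier of norm at most $R$, and that the penalty is limited to $\kappa+r$. We measure nonconvexity by a length $D\ge r$, the *exchange radius*, which equals $r$ for convex problems. For $R\ge 2r$ and relative infeasibility $\varepsilon\le (r/R)^2$, we prove that the dimension-free worst-case complexity of deterministic dual methods is, up to absolute constants,
$$r^{-2}\min\{R^2,\ (RD^2\ln(1/\varepsilon))^{2/3}\}.$$
It is attained by an accelerated subgradient algorithm which is given $\kappa$, $r$ and $R$, but neither $D$ nor the optimal value. We identify nonconvex classes with $D=O(r)$. Under an analogous bound on nonconvexity, we also obtain an $O(1/k^2)$ dual rate for the quadratic augmented Lagrangian at a fixed penalty.

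**Mathematics Subject Classifications.** 90C26, 90C60, 49M29, 49M37

**Key words:** Acceleration, Augmented Lagrangian, Nonconvex programming, Oracle complexity, Sharp Lagrangian

## 1. Introduction

The sharp augmented Lagrangian [19, Example 11.58] removes the duality gap of feasible problems with continuous data on a compact set. Gasimov [10] proposed the *modified subgradient* (MSG) algorithm for the resulting dual problem. Burachik, Gasimov, Ismayilova and Kaya [3] showed that, for suitable step-sizes, its dual sequence converges precisely when a dual solution exists, and they recovered primal solutions from an auxiliary sequence. Later work added finite termination [4], bundle methods [7] and general convergence theorems [9].

These methods leave the penalty parameter free to grow. Yet if a dual solution exists, one subproblem with a large enough penalty already solves the primal problem. As Dolgopolik [8] observed, the only possible benefit of the multiplier is that it permits a smaller penalty; see also [17]. The MSG algorithm, started from the zero multiplier, gains at most a factor of two in this respect (Section 3). To judge the efficiency of sharp Lagrangian duality, one must know how many subproblems are needed when the penalty stays small.

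Let $(\bar u,\kappa)$ be a dual solution with $\|\bar u\|\le R$, and limit the penalty to $c=\kappa+r$. The classical argument for the relaxation method [2] gives termination after $O(R^2/r^2)$ subproblems. Convex problems admit much better bounds. Their subproblem is Fenchel dual to optimizing the ordinary dual function over a ball (compare [18, Proposition 1.1]). Carmon et al. [5, 6], building on Monteiro and Svaiter [15], accelerated such steps to order $(R/r)^{2/3}$, up to a logarithm. Their methods use the optimizer in the ball, which a nonconvex subproblem does not supply. The complexity results for nonconvex augmented Lagrangian methods that we know, such as [11, 14], concern stationary points rather than global solutions.

Our aim is to show that acceleration survives nonconvexity, and to determine by how much. We introduce the *exchange radius* $D$: the distance by which a multiplier may have to move to keep its dual value when the penalty is lowered from $c$ to $\kappa$. We assume that subproblems are solved globally. Our main result, Theorem 4, states that the number needed to reach relative infeasibility $\varepsilon$ has the order
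$$\frac1{r^2}\min\Big\{R^2,\ R^{2/3}D^{4/3}\ln^{2/3}(1/\varepsilon)\Big\}.$$
Here $R\ge2r$ and $\varepsilon\le(r/R)^2$, the methods are deterministic, and the worst case is taken over all dimensions.

What is new is the nonconvex range between the two situations recalled above. For the upper bound, the algorithm tracks an improved multiplier which it never observes. For the lower bound, we add to a convex problem isolated points which are active only near prescribed dual values.

As an application, consider linear constraints over a box, and a Lipschitz cost which is a separable convex function plus an arbitrary Lipschitz term. At a penalty independent of the convex part, such problems need no more subproblems, in order, than linear programs do in the worst case. The technique also accelerates other augmented Lagrangians, whose study was proposed in [3].

Section 2 fixes the notation and defines the exchange radius. Section 3 motivates and states the algorithm. Section 4 contains the upper and lower bounds, and Section 5 the applications.

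## 2. Preliminaries

Let $X\subset\mathbb R^n$ be compact, and let $f_0:X\to\mathbb R$ and $f:X\to\mathbb R^m$ be continuous. We assume that the problem
$$(P)\qquad \text{minimize } f_0(x)\ \text{ subject to } x\in X,\ f(x)=0$$
is feasible, and denote its optimal value by $\overline H$. Norms are Euclidean, and $M:=\max_X\|f\|$. Put
$$L(x,u,c):=f_0(x)+c\|f(x)\|-\langle u,f(x)\rangle,\qquad H(u,c):=\min_{x\in X}L(x,u,c).\tag{1}$$
The minimization in (1) is the *subproblem*, and $X(u,c)$ is its solution set.

Always $H\le\overline H$, and $(u,c)$ is a *dual solution* if equality holds. If $x\in X(u,c)$ and $f(x)=0$, then $x$ solves $(P)$ and $(u,c)$ is a dual solution. By the Cauchy–Schwarz inequality,
$$H(u',c')\ge H(u,c)\quad\text{whenever } c'-c\ge\|u'-u\|.\tag{2}$$

We take $0$ as the initial multiplier, since any other choice can be absorbed into $f_0$. Our standing assumption is the following.

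**(A)** There is a dual solution $(\bar u,\kappa)$ with $\kappa\ge0$ and $\|\bar u\|\le R$. The working penalty is $c=\kappa+r$, where $0<r\le R$.

The gap functions
$$g(u):=\overline H-H(u,c),\qquad G(u):=\overline H-H(u,\kappa)$$
are convex and nonnegative, and $G(\bar u)=0$. Let $x\in X(u,c)$ and $w=f(x)$. From $H(q,\kappa)\le L(x,q,\kappa)$ we get
$$G(q)\ge g(u)+r\|w\|+\langle w,q-u\rangle\quad\text{for all } q\in\mathbb R^m.\tag{3}$$
In particular,
$$\langle w,u-\bar u\rangle\ge g(u)+r\|w\|.\tag{4}$$

DEFINITION 1. Let $D\in[r,\infty]$. Problem $(P)$ has *exchange radius at most $D$* if for every $u\in\mathbb R^m$ there is $\pi(u)\in\mathbb R^m$ such that
$$\|\pi(u)-u\|\le D\quad\text{and}\quad H(\pi(u),\kappa)\ge H(u,c).\tag{5}$$

For $D=\infty$ this is no restriction, since we may take $\pi(u)=\bar u$.

The definition has a primal form. For $t\ge0$ and $w\in\operatorname{conv}f(X)$, let
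$$h_t(w):=\min\Big\{\sum_i\lambda_i\big(f_0(x_i)+t\|f(x_i)\|\big):\ \sum_i\lambda_if(x_i)=w\Big\},$$
where the minimum runs over finitely many points $x_i\in X$ and convex weights $\lambda_i$. Set $h_t=+\infty$ elsewhere. This function is the lower boundary of a compact convex set, so it is closed and convex. Moreover, $H(u,t)=\min_w[h_t(w)-\langle u,w\rangle]$.

LEMMA 1. *For $r\le D<\infty$, the exchange radius is at most $D$ if and only if $h_c\le h_\kappa+D\|\cdot\|$.*

*Proof.* By the minimax theorem, for every finite $D\ge0$,
$$\max_{\|p-u\|\le D}H(p,\kappa)=\min_w\,[h_\kappa(w)+D\|w\|-\langle u,w\rangle].\tag{6}$$
So (5) says that the conjugate of $h_\kappa+D\|\cdot\|$ does not exceed that of $h_c$. Both functions are closed and convex, and the assertion follows. □

If $X$ and $f_0$ are convex and $f$ is affine, then $h_t=h_0+t\|\cdot\|$, so we may take $D=r$.

## 3. The Accelerated Algorithm and Motivation

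The MSG algorithm picks $x_k\in X(u_k,c_k)$ and sets
$$u_{k+1}=u_k-s_kf(x_k),\qquad c_{k+1}=c_k+(s_k+\varepsilon_k)\|f(x_k)\|,$$
with $s_k,\varepsilon_k>0$. If $u_0=0$ and $c_0\ge0$, then $\|u_k\|\le c_k$. By (2), $H(0,2c_k)\ge H(u_k,c_k)$. Thus a pure penalty with twice the parameter is at least as good as any MSG iterate.

EXAMPLE 1. Let $X=[-1,1]$, $f(x)=x$ and $f_0(x)=Rx-|x|$, with $R$ large. Then $H(u,t)=\min\{0,\ t-1-|u-R|\}$. The problem is nonconvex, $(R,1)$ is a dual solution, and for $\kappa=1$ the exchange radius is $r$. Every dual solution reached or approached by the MSG algorithm from $u_0=0$ has penalty at least $(R+1)/2$.

We therefore freeze the penalty at $c$. For a convex problem one can take $\pi(u)=u-rw/\|w\|$, and the known accelerated methods extrapolate from that point. In general $\pi(u)$ is unknown. We keep two estimates, both corrected by the same subgradient: $v_k$ estimates $\bar u$, and $b_k$ estimates an average of the unobserved points $\pi(u_j)$.

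The *accelerated subgradient* (ASG) algorithm has a parameter $\tau\in(0,1]$.

**Step 0.** Set $v_0=b_0=0$ and $k=0$.

**Step k.1.** Set $u_k=(1-\tau)b_k+\tau v_k$. Find $x_k\in X(u_k,c)$ and put $w_k=f(x_k)$. If $w_k=0$, STOP. If $k=0$, set $A_0=\tau^2r/\|w_0\|$.

**Step k.2.** With the convention $A_k/0=\infty$, set
$$s_k=\min\Big\{\frac r{2\|w_k\|},\ \frac{A_k}{1-\tau}\Big\},\qquad A_{k+1}=A_k+\tau s_k,\qquad\theta_k=\frac{s_k}{A_{k+1}},\tag{7}$$
$$v_{k+1}=v_k-\frac{s_k}\tau w_k,\qquad b_{k+1}=(1-\theta_k)\big(b_k-(1-\tau)s_kw_k\big)+\theta_ku_k.\tag{8}$$
Increase $k$ by one and return to Step k.1.

The weights $A_k$ and the extrapolation follow [15]. The use of $\theta_k$ to avoid a line search is adapted from the momentum damping of [5]. The additional ingredient is the subgradient correction of $b_k$.

By (7), $0<\theta_k\le1$, and either $\theta_k=1$ or $s_k\|w_k\|=r/2$. Also $A_k=(1-\tau\theta_k)A_{k+1}$. Writing $\Theta_N:=\sum_{k<N}\theta_k$, we obtain
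$$s_k\|w_k\|\,(r-s_k\|w_k\|)\ge(1-\theta_k)\frac{r^2}4,\qquad A_N\ge A_0\exp(\tau\Theta_N).\tag{9}$$

## 4. Complexity Results

### 4.1. ESTIMATES FOR AN ARBITRARY $\tau$

The basic estimate is stated in a form that we use again in Section 5.2. It holds for any $v_0$, $b_0$ and $A_0>0$, and any step-sizes $0<s_k\le A_k/(1-\tau)$.

LEMMA 2. *Suppose that for each $k$ there are a point $\pi_k$ and numbers $e_k\ge G(\pi_k)$ and $\mu_k$ such that*
$$G(q)\ge e_k+\mu_k+\langle w_k,q-u_k\rangle\quad\text{for all }q.\tag{10}$$
*Starting from any $p_0$ and $E_0\ge G(p_0)$, define*
$$(p_{k+1},E_{k+1}):=(1-\theta_k)(p_k,E_k)+\theta_k(\pi_k,e_k),$$
$$\Psi_k:=A_kE_k+\frac{\tau^2}2\|v_k-\bar u\|^2+\frac12\|b_k-p_k\|^2.$$
*Then $E_k\ge0$ and*
$$\Psi_{k+1}\le\Psi_k-s_k\mu_k+s_k^2\|w_k\|^2+\frac{\theta_k}2\|\pi_k-u_k\|^2.\tag{11}$$

*Proof.* By convexity and induction, $E_k\ge G(p_k)\ge0$. Hence $q_k:=(1-\tau)p_k+\tau\bar u$ satisfies $G(q_k)\le(1-\tau)E_k$, and (10) gives
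$$\langle w_k,u_k-q_k\rangle\ge e_k-(1-\tau)E_k+\mu_k.$$
By (7),
$$A_{k+1}E_{k+1}-A_kE_k=s_k\big(e_k-(1-\tau)E_k\big)\le s_k\langle w_k,u_k-q_k\rangle-s_k\mu_k.\tag{12}$$
Put $\tilde b:=b_k-(1-\tau)s_kw_k$. Since $u_k-q_k=(1-\tau)(b_k-p_k)+\tau(v_k-\bar u)$, expanding the squares yields
$$\begin{aligned}\frac{\tau^2}2\|v_{k+1}-\bar u\|^2+\frac12\|\tilde b-p_k\|^2\le{}&\frac{\tau^2}2\|v_k-\bar u\|^2+\frac12\|b_k-p_k\|^2\\&-s_k\langle w_k,u_k-q_k\rangle+s_k^2\|w_k\|^2.\end{aligned}\tag{13}$$
Finally, $b_{k+1}-p_{k+1}=(1-\theta_k)(\tilde b-p_k)+\theta_k(u_k-\pi_k)$, so
$$\tfrac12\|b_{k+1}-p_{k+1}\|^2\le\tfrac12\|\tilde b-p_k\|^2+\tfrac{\theta_k}2\|u_k-\pi_k\|^2.$$
Adding this to (12) and (13) proves (11). □

THEOREM 1. *Assume (A), and suppose that the ASG algorithm completes $N\ge1$ steps without stopping.*

(a) *If $\tau=1$, then $N\le4R^2/(3r^2)$.*

(b) *If the exchange radius is at most $D<\infty$ and $Nr^2\ge6\tau^2R^2$, then*
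$$\min_{k<N}\|w_k\|\le\frac{N+2}\tau\exp\Big(-\frac{\tau Nr^2}{6D^2}\Big)\|w_0\|.$$

*Proof.* (a) Here $u_{k+1}=u_k-rw_k/(2\|w_k\|)$. By (4), each step lowers $\|u_k-\bar u\|^2$ by at least $3r^2/4$.

(b) By (3) and (5), Lemma 2 applies with
$$\pi_k=\pi(u_k),\quad e_k=g(u_k),\quad\mu_k=r\|w_k\|,\quad p_0=\pi(0),\quad E_0=g(0).$$
Using (9) and $r\le D$, we get
$$\Psi_{k+1}\le\Psi_k-(1-\theta_k)\frac{r^2}4+\frac{\theta_k}2D^2\le\Psi_k-\frac{r^2}4+\frac34\theta_kD^2.$$
By (4), $g(0)\le(R-r)\|w_0\|$. Hence $A_0E_0\le\tau^2r(R-r)\le\tau^2R^2/4$, and
$$\Psi_0\le\frac34\tau^2R^2+\frac{D^2}2\le\frac{Nr^2}8+\frac{D^2}2.$$
Summing over $k<N$ and using $\Psi_N\ge0$, we find
$$\Theta_N\ge\frac{Nr^2}{6D^2}-\frac23.$$
Let $\gamma:=\min_{k<N}\|w_k\|$. From (7) and (9),
$$\frac{\tau^2r}{\|w_0\|}\exp(\tau\Theta_N)\le A_N=A_0+\tau\sum_{k<N}s_k\le\frac{\tau r}\gamma\Big(1+\frac N2\Big).$$
Since $\exp(2\tau/3)\le2$, the last two estimates give (b). □

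### 4.2. A RESTART SCHEDULE FOR $\tau$

Let $J:=\lceil\log_2(R/r)\rceil$. The *restarted ASG algorithm* consists of stages $j=0,\dots,J$. Stage $j$ runs the ASG algorithm from Step 0, with $\tau_j=2^{j-J}$, for $N_j=6\cdot4^j$ steps. Only $c$, $r$ and $R$ are used.

THEOREM 2. *Assume (A), and let the exchange radius be at most $D\in[r,\infty]$. The restarted ASG algorithm has the following properties.*

(a) *It stops at a primal and a dual solution after at most $32R^2/r^2$ subproblems.*

(b) *For every $\varepsilon\in(0,1]$, it finds a subproblem solution $x$ with $\|f(x)\|\le\varepsilon M$ after at most*
$$\frac{32}{r^2}\min\big\{R^2,\ (2RD^2\Lambda)^{2/3}\big\}$$
*subproblems, where $\Lambda:=\ln\big(16R^2/(\varepsilon r^2)\big)$.*

(c) *Every iterate $u$ and its subproblem solution $x$ satisfy*
$$-(R+\kappa)\|f(x)\|\le f_0(x)-\overline H\le\frac{12R^2}r\|f(x)\|,\qquad g(u)\le\frac{13R^2}r\|f(x)\|.$$

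*Proof.* We have $R/r\le2^J<2R/r$, so $N_jr^2\ge6\tau_j^2R^2$. Stages $0,\dots,j$ use fewer than $8\cdot4^j$ subproblems. Since $\tau_J=1$, Theorem 1(a) gives (a).

For (b) we may assume $D<\infty$. If $j<J$, then
$$\frac{N_j+2}{\tau_j}\le8\cdot2^{J+j}\le\frac{16R^2}{r^2},\qquad\frac{\tau_jN_jr^2}{6D^2}\ge\frac{8^jr^3}{2RD^2}.$$
Put $T:=2RD^2\Lambda/r^3>1$, and let $j$ be the least integer with $8^j\ge T$. If $j<J$, Theorem 1(b) shows that the required point is found by the end of stage $j$. If $j\ge J$, the algorithm has stopped by the end of stage $J$. In both cases the count is less than $8\cdot4^j\le32T^{2/3}$.

For (c), note that by (8) one step increases $\max\{\|v_k\|,\|b_k\|\}$ by at most $r/(2\tau)$. Hence $\|u\|\le N_jr/(2\tau_j)\le12R^2/r$. The bounds follow from $L(x,u,c)\le\overline H\le L(x,\bar u,\kappa)$ and (4). □

### 4.3. A MATCHING LOWER BOUND

A *dual method* is a deterministic rule which, for $k=1,2,\dots$, chooses $(u_k,c_k)$ with $0\le c_k\le c$. It then receives some $x_k\in X(u_k,c_k)$, together with $f_0(x_k)$ and $f(x_k)$. Its choices may depend on all earlier answers, and on $X,m,\overline H,\kappa,r,R$ and $D$.

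The proof below reveals one orthogonal direction per subproblem, as in the classical constructions [16, 6]. The difficulty is to do this while keeping the exchange radius at most $D$.

THEOREM 3. *Let $\kappa\ge0$ and $0<r\le D<\infty$, and let $N$ be an integer with $1\le N\le R^2/(36r^2)$. For every dual method there is a problem with $2N$ linear equality constraints, satisfying (A) and having exchange radius at most $D$, and there is a choice of subproblem solutions, such that for $k=1,\dots,N$,*
$$\min\Big\{\frac{\|f(x_k)\|}M,\ \frac{\overline H-H(u_k,c_k)}{RM}\Big\}\ge\frac1{3\sqrt N}\exp\Big(-\frac{27N^{3/2}r^3}{RD^2}\Big).\tag{14}$$

*Proof.* **The problem.** Put
$$d:=\frac R{3\sqrt N}\ge2r,\qquad\delta:=\frac{9r^3}{dD^2},\qquad\eta_l:=\exp(-l\delta)\quad(l\ge1).$$
Denote the coordinate vectors of $\mathbb R^{3N}$ by $y_{l,i}$, where $1\le l\le N$ and $i=1,2,3$. Let $\Sigma$ be the convex hull of $0$ and all the $y_{l,1}$ and $y_{l,3}$. Set
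$$X:=\Sigma\cup\{y_{1,2},\dots,y_{N,2}\}\ \text{ if } D\ge3r,\qquad X:=\Sigma\ \text{ if } D<3r.$$
For orthonormal $a_1,\dots,a_N\in\mathbb R^{2N}$, to be chosen later, define
$$f(x):=\sum_{l,i}\frac{\eta_lx_{l,i}}{i\,d}\,a_l,\qquad f_0(x):=-\sum_{l,i}\eta_lx_{l,i}-\frac r{2d}\sum_l\eta_lx_{l,2}-\kappa\|f(x)\|.$$
The only feasible point is $0$, so $\overline H=0$. Also $M=\eta_1/d$.

**Assumption (A).** The function $L(\cdot,q,\kappa)$ is linear. Given $\eta\ge0$, put $z_l:=d(\eta/\eta_l-1)$. Checking the vertices, we see that $-L(\cdot,q,\kappa)\le\eta$ on $\Sigma$ if and only if
$$\langle q,a_l\rangle\le\min\{z_l,3z_l\}=2z_l-|z_l|\quad\text{for all }l.\tag{15}$$
The same bound holds at all the points $y_{l,2}$ if and only if
$$\langle q,a_l\rangle\le2z_l-r\quad\text{for all }l.\tag{16}$$
For $\eta=0$ we have $z_l=-d$, and $\bar u:=-3d\sum_la_l$ satisfies both systems. Since $\|\bar u\|=R$, (A) holds.

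**The exchange radius.** Fix $u$ and take $\eta=g(u)$. We have
$$-L(x,u,c)=\min_{\|q-u\|\le r}\big(-L(x,q,\kappa)\big).$$
The minimax theorem on $\Sigma$ therefore gives a point $q$ with $\|q-u\|\le r$ which satisfies (15). If $D<3r$, take $\pi(u)=q$. Otherwise take
$$\pi(u):=q-\sum_l\max\{0,\ r-|z_l|\}\,a_l.$$
This point satisfies (15) and (16), so $G(\pi(u))\le g(u)$.

It remains to count the nonzero terms of the sum. The inequality $|z_l|<r$ means that $1-r/d<\eta\exp(l\delta)<1+r/d$. As $r/d\le1/2$ and $D\ge3r$, the number of such indices is at most
$$1+\frac1\delta\ln\frac{1+r/d}{1-r/d}\le1+\frac{3r}{d\delta}=1+\frac{D^2}{3r^2}\le\frac{4D^2}{9r^2}.$$
Consequently $\|\pi(u)-u\|\le r+2D/3\le D$.

**The answers.** When the method has chosen $(u_k,c_k)$, select a unit vector $a_k$ orthogonal to $u_1,\dots,u_k,a_1,\dots,a_{k-1}$. Let $X_k$ consist of the points of $X$ whose coordinates with $l>k$ vanish. On $X_k$, the functions $f$ and $f_0$ depend only on $a_1,\dots,a_k$. Return a maximizer $x_k$ of $\Phi:=-L(\cdot,u_k,c_k)$ over $X_k$, and call the maximum $\Phi^*$. We must show that $\Phi\le\Phi^*$ on all of $X$, once every $a_l$ has been chosen.

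Put $t:=c_k-\kappa\le r$. For $l\ge k$ we have $\langle u_k,a_l\rangle=0$, and so
$$\Phi(y_{l,i})=\eta_l\Big(1-\frac t{i\,d}\Big)\quad(i=1,3),\qquad\Phi(y_{l,2})=\eta_l\Big(1+\frac{r-t}{2d}\Big).$$
These values are positive and decrease with $l$. Hence $\Phi\le\Phi^*$ at every $y_{l,i}\in X$. Moreover,
$$\Phi^*\ge\eta_{k+1}.\tag{17}$$
Indeed, if $D\ge3r$, then $\Phi(y_{k,2})\ge\eta_k$. If $D<3r$, then $\delta>r/d$ and
$$\Phi(y_{k,3})\ge\eta_k\big(1-r/(3d)\big)\ge\eta_k\exp(-r/d)\ge\eta_{k+1}.$$

Now write $x\in\Sigma$ as $x'+x''$, where $x''$ carries the coordinates with $l>k$. Let $\lambda$ be the sum of those coordinates. Since $\Phi$ is positively homogeneous, $\Phi(x')\le(1-\lambda)\Phi^*$. If $t\ge0$, orthogonality gives $\|f(x)\|\ge\|f(x')\|$, and hence $\Phi(x)\le\Phi(x')+\lambda\eta_{k+1}\le\Phi^*$. If $t<0$, then $\Phi$ is sublinear, and $\Phi(x)\le\Phi(x')+\lambda\Phi^*\le\Phi^*$. Thus $x_k\in X(u_k,c_k)$.

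**The error.** By (17),
$$\overline H-H(u_k,c_k)\ge\eta_{k+1}=\frac{RM}{3\sqrt N}\exp(-k\delta).$$
Since $\Phi^*>0$, homogeneity forces the coordinates of $x_k$ to sum to one. Therefore
$$\sqrt N\,\|f(x_k)\|\ge\sum_l\langle f(x_k),a_l\rangle\ge\frac{\eta_k}{3d}\ge\frac M3\exp(-k\delta).$$
As $k\delta\le N\delta=27N^{3/2}r^3/(RD^2)$, we obtain (14). □

Let $\mathcal N(\varepsilon)$ be the least $N$ for which some dual method guarantees $\min_{k\le N}\|f(x_k)\|\le\varepsilon M$. The guarantee must cover all problems, in any dimensions, that satisfy (A) and have exchange radius at most $D$, and all choices of subproblem solutions.

THEOREM 4 (Optimal Complexity). *Let $\kappa\ge0$, $0<r\le D<\infty$, $R\ge2r$ and $0<\varepsilon\le(r/R)^2$. Then*
$$\frac\Gamma{36}\le\mathcal N(\varepsilon)\le128\,\Gamma,\qquad\text{where}\quad\Gamma:=\frac1{r^2}\min\big\{R^2,\ (RD^2\ln(1/\varepsilon))^{2/3}\big\}.$$

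*Proof.* The hypotheses give $\Lambda\le4\ln(1/\varepsilon)$, so the upper bound follows from Theorem 2(b).

For the lower bound, let $N=\lfloor\Gamma/36\rfloor$. We may assume $N\ge1$. Then $3\sqrt N\le R/(2r)\le1/(2\sqrt\varepsilon)$ and $27N^{3/2}r^3/(RD^2)\le\frac18\ln(1/\varepsilon)$. The right-hand side of (14) is therefore at least $2\varepsilon^{5/8}>\varepsilon$. Hence $\mathcal N(\varepsilon)\ge N+1$. □

REMARK 1. The lower bound needs many constraints. By (4), every nonterminal subproblem separates $u$ from the ball of radius $r$ about $\bar u$. For fixed $m$, the centre-of-gravity method (see [16]) therefore terminates after $O(m\ln(2R/r))$ subproblems.

## 5. Applications

### 5.1. UNIFORMLY EXACT PENALTIES

For $w\in f(X)$, let $h(w):=\min\{f_0(x):x\in X,\ f(x)=w\}$. Call $\kappa$ *uniformly exact* if, for every $w\in f(X)$ and every convex combination $w=\sum_i\lambda_if(x_i)$ with $x_i\in X$,
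$$h(w)\le\sum_i\lambda_i\big(f_0(x_i)+\kappa\|f(x_i)-w\|\big).\tag{18}$$
By conjugacy, this says that the sharp dual with its penalty frozen at $\kappa$ has no gap at any feasible right-hand side.

THEOREM 5. *Let $f(X)$ be convex, let $\kappa>0$ be uniformly exact, and let $K\ge\kappa$ satisfy $H(0,K)=\overline H$. For $c=2\kappa$, (A) holds with $r=\kappa$ and $R=2K$, and the exchange radius is at most $3\kappa$. For $\varepsilon\in(0,1]$, the restarted ASG algorithm reaches $\|f(x)\|\le\varepsilon M$ within*
$$32\Big(\frac{36K}\kappa\ln\frac{64K^2}{\varepsilon\kappa^2}\Big)^{2/3}$$
*subproblems.*

*Proof.* By (18) and the triangle inequality, $h\le h_\kappa+\kappa\|\cdot\|$ on $f(X)=\operatorname{conv}f(X)$. So for all $t\ge0$,
$$h_t\le h+t\|\cdot\|\le h_\kappa+(t+\kappa)\|\cdot\|.$$
For $t=K$, this and (6) give $\max_{\|p\|\le K+\kappa}H(p,\kappa)\ge H(0,K)=\overline H$, which proves (A). For $t=2\kappa$, Lemma 1 bounds the exchange radius. Now apply Theorem 2(b). □

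The problem of Theorem 3 with $\kappa=0$ and $r=D=c$ is a linear program, and it satisfies $H(0,R)=\overline H$ by (2). Hence, for $K\ge4\kappa$ and $\varepsilon\le(2\kappa/K)^2$, no dual method improves the order in Theorem 5, even on linear programs.

The next result gives a class in which $\kappa$ can be arbitrarily small compared with $K$. For a matrix $B\ne0$, let $\chi$ be the maximum of $\|y\|/\|By\|$ over the nonzero $y$ whose support indexes linearly independent columns of $B$. The proof uses sign-compatible decompositions, familiar from proximity theorems such as [13].

PROPOSITION 1. *Let $X$ be a box, $f(x)=Bx-a$ and $f_0=\varphi+\psi$. Assume that $\varphi$ is continuous, separable and convex, and that $\psi$ is $\ell$-Lipschitz on $X$. Then $\kappa=2\chi\ell$ is uniformly exact. If $f_0$ is $\ell_0$-Lipschitz, then $H(0,K)=\overline H$ for all $K\ge\chi\ell_0$.*

*Proof.* Write $y\sqsubseteq z$ if each coordinate of $y$ lies between $0$ and the corresponding coordinate of $z$. We claim that for every $z$ there is $y\sqsubseteq z$ with $By=Bz$ and $\|y\|\le\chi\|Bz\|$.

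Among the $y\sqsubseteq z$ with $By=Bz$, choose one of least $1$-norm. Let $F$ be the smallest face of an orthant that contains $y$. By minimality, $F\cap\ker B=\{0\}$. So $\{y'\in F:By'=Bz\}$ is a polytope containing $y$. Its vertices are supported on independent columns, and the claim follows.

Let $\hat x$ attain $h(w)$, where $w=\sum_i\lambda_if(x_i)$. Choose $y_i\sqsubseteq x_i-\hat x$ with $By_i=f(x_i)-w$ and $\|y_i\|\le\chi\|f(x_i)-w\|$. The points $\hat x+y_i$ and $x_i-y_i$ lie coordinatewise between $\hat x$ and $x_i$. They therefore belong to $X$, and separable convexity gives
$$\varphi(\hat x+y_i)+\varphi(x_i-y_i)\le\varphi(\hat x)+\varphi(x_i).$$
Since $f(x_i-y_i)=w$, we have $f_0(x_i-y_i)\ge h(w)$. Hence
$$f_0(x_i)\ge h(w)+\varphi(\hat x+y_i)-\varphi(\hat x)-\ell\|y_i\|.\tag{19}$$
The vector $\bar y:=\sum_i\lambda_iy_i$ satisfies $B\bar y=0$ and $\hat x+\bar y\in X$. Optimality of $\hat x$ gives $\varphi(\hat x+\bar y)-\varphi(\hat x)\ge-\ell\|\bar y\|$. Averaging (19) and using the convexity of $\varphi$, we obtain
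$$\sum_i\lambda_if_0(x_i)\ge h(w)-2\ell\sum_i\lambda_i\|y_i\|,$$
which implies (18).

For the last assertion, apply the claim to $x-\bar x$, where $x\in X$ and $\bar x$ is feasible. Then $x-y$ is feasible, so $f_0(x)\ge\overline H-\chi\ell_0\|f(x)\|$. □

### 5.2. OTHER AUGMENTED LAGRANGIANS

In this subsection we fix $1<\nu\le2$ and replace $\|f(x)\|$ by $\|f(x)\|^\nu$ in the definitions of $L$, $H$ and $h_t$. The case $\nu=2$ is the classical augmented Lagrangian. The counterpart of the condition in Lemma 1 is
$$h_c\le h_\kappa+D\|\cdot\|^\nu.\tag{20}$$
It holds with $D=c+\kappa$ if $f(X)$ is convex and $|h-\phi|\le\kappa\|\cdot\|^\nu$ on $f(X)$ for some convex $\phi$. Indeed, then $\phi\le h_\kappa$ and $h_c\le\phi+(c+\kappa)\|\cdot\|^\nu$. This does not require any penalty to convexify $h$: for $\nu=2$, consider $h(w)=-|w_1w_2|$ near the origin.

THEOREM 6. *Let $(\bar u,\kappa)$ be a dual solution with $\|\bar u\|\le R$, where $R>0$. Let $c=\kappa+r$, and assume (20) with $0<r\le D<\infty$. Given $r$, $R$, $D$ and $\varepsilon>0$, one can find $u$ with $\overline H-H(u,c)\le\varepsilon$ by solving at most*
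$$C_\nu\Big(\frac Dr\Big)^{2/\nu}\Big[1+\Big(\frac{R^\nu}{D\varepsilon^{\nu-1}}\Big)^{2/(\nu+2)}\Big]$$
*subproblems, all with penalty $c$. The constant $C_\nu$ depends only on $\nu$.*

*Proof.* Inequalities (3) and (4) now hold with $r\|w\|^\nu$ in place of $r\|w\|$. If a subproblem returns $w=0$, we are done, so assume that none does. For a gap bound $\eta>0$, put
$$\tau:=\Big(\frac{8^\nu D(\eta/16)^{\nu-1}}{R^\nu}\Big)^{2/(\nu+2)},\quad\Delta:=\frac{\tau\eta}{16},\quad\rho:=r^{1/\nu}\Delta^{1-1/\nu},\quad\sigma:=D^{1/\nu}\Delta^{1-1/\nu}.$$
Then $\tau^3R^2=64\sigma^2$, and for every $\gamma\ge0$,
$$\rho\gamma\le\Delta+r\gamma^\nu,\qquad D\gamma^\nu=\Delta(\sigma\gamma/\Delta)^\nu\le\Delta+\sigma^2\gamma^2/\Delta.\tag{21}$$
Let $\eta^*$ be the value of $\eta$ for which $\tau=1$.

**Reaching the gap $\eta^*$.** With $\eta=\eta^*$, iterate $u\mapsto u-\rho w/\|w\|$ from $0$. While $g(u)>\Delta$, (4) and (21) show that each step lowers $\|u-\bar u\|^2$ by at least $\rho^2$. So after at most $1+R^2/\rho^2=1+64(D/r)^{2/\nu}$ subproblems, the iterate with the best dual value has $g\le\eta^*$.

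**Halving the gap.** Suppose that $g(b_0)\le\eta\le\eta^*$. Run the ASG iteration from this $b_0$, with $v_0=0$, with $\rho$ in place of $r$ in (7), and with
$$A_0:=\tau^2R^2/\eta=4\sigma^2/\Delta.$$
By (20) and (21), $h_c\le h_\kappa+\Delta+A_0\|\cdot\|^2/4$.

Given $u$, let $z$ minimize $h_\kappa+A_0\|\cdot\|^2/4-\langle u,\cdot\rangle$. Then $\pi(u):=u-A_0z/2$ is a subgradient of $h_\kappa$ at $z$, so
$$H(\pi(u),\kappa)=h_\kappa(z)-\langle u,z\rangle+\frac{A_0}2\|z\|^2\ge H(u,c)-\Delta+\frac{A_0}4\|z\|^2.$$
Equivalently, $G(\pi(u))+\|\pi(u)-u\|^2/A_0\le g(u)+\Delta$. For $A\ge A_0$ it follows that
$$e(u,A):=g(u)+\Delta-\frac{\|\pi(u)-u\|^2}{2A}\ge\max\{G(\pi(u)),\ g(u)/2\}.\tag{22}$$

Apply Lemma 2 with $p_0=\pi(b_0)$, $E_0=e(b_0,A_0)$, $\pi_k=\pi(u_k)$, $e_k=e(u_k,A_{k+1})$ and
$$\mu_k=\rho\|w_k\|-2\Delta+\frac{\|\pi_k-u_k\|^2}{2A_{k+1}}.$$
Condition (10) follows from (3) and (21). In (11) the terms containing $\|\pi_k-u_k\|^2$ cancel. Also $\Psi_0\le2A_0\eta$ and $2\Delta\sum_{k<N}s_k\le A_N\eta/8$. With (9), this gives
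$$A_NE_N+\frac{\rho^2}4(N-\Theta_N)\le2A_0\eta+\frac{A_N\eta}8.\tag{23}$$
As long as $A_N<16A_0$, (9) gives $\Theta_N<3/\tau$, and (23) gives
$$N-\Theta_N\le\frac{16\tau^2R^2}{\rho^2}=\frac{1024}\tau\Big(\frac Dr\Big)^{2/\nu}.$$
Thus $A_N\ge16A_0$ after at most $1028(D/r)^{2/\nu}/\tau$ steps. At that point $E_N\le\eta/4$ by (23). Since $E_N$ is a convex combination of $E_0,e_0,\dots,e_{N-1}$, (22) shows that the best of $b_0,u_0,\dots,u_{N-1}$ has $g\le\eta/2$.

Repeat this for $\eta=\eta^*,\eta^*/2,\dots$ while $\eta>\varepsilon$. The numbers $1/\tau$ form an increasing geometric progression, and summing it proves the theorem. □

For $\nu=2$ the count is $O\big(D/r+R\sqrt D/(r\sqrt\varepsilon)\big)$, which is an $O(1/k^2)$ dual rate. For bounded $D/r$, the bounds have the orders known for convex problems from accelerated proximal methods [12, 1]. We do not claim that the dependence on $D/r$ is optimal when $\nu>1$.

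A nearly feasible point is obtained by the device of [3, Theorem 8]. If $\tilde x\in X(u,c+\beta)$ with $\beta>0$, then
$$\beta\|f(\tilde x)\|^\nu\le H(u,c+\beta)-H(u,c)\le\varepsilon.$$

### 5.3. COMMENTS ON IMPLEMENTATION

We return to the sharp Lagrangian. Its subproblems may be solved inexactly. Suppose that
$$L(x_k,u_k,c)\le H(u_k,c)+\alpha\|f(x_k)\|$$
for some $0\le\alpha<r$. Then (3) and (4) hold with $r-\alpha$ in place of $r$. Theorems 1 and 2 remain valid after the same replacement in the algorithm and in the bounds.

If only $c$ is known, one can interleave copies of the restarted algorithm with the guesses $r_i=2^{-i}c$ and $R_{ij}=2^jr_i$, for $i,j\ge0$. Give copy $(i,j)$ a share of the subproblems proportional to $(i+1)^{-2}(j+1)^{-2}$. Both (A) and (5) persist when $\kappa$ is increased towards $c$ or $R$ is increased. The counts in Theorem 2 therefore grow by a factor of $O\big(\ln^2(2c/r)\ln^2(2R/r)\big)$.

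Unlike the MSG algorithm, the ASG algorithm does not guarantee increasing dual values. Our bounds count subproblems and do not estimate the cost of solving each one. We have not carried out numerical experiments.

## References

1. Adil, D., Bullins, B., Jambulapati, A. and Sidford, A. (2024), Convex optimization with p-norm oracles, arXiv:2410.24158.
2. Agmon, S. (1954), The relaxation method for linear inequalities, *Canadian Journal of Mathematics* 6, 382–392.
3. Burachik, R.S., Gasimov, R.N., Ismayilova, N.A. and Kaya, C.Y. (2006), On a modified subgradient algorithm for dual problems via sharp augmented Lagrangian, *Journal of Global Optimization* 34, 55–78.
4. Burachik, R.S., Iusem, A.N. and Melo, J.G. (2010), A primal dual modified subgradient algorithm with sharp Lagrangian, *Journal of Global Optimization* 46, 347–361.
5. Carmon, Y., Hausler, D., Jambulapati, A., Jin, Y. and Sidford, A. (2022), Optimal and adaptive Monteiro–Svaiter acceleration, arXiv:2205.15371.
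6. Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A. and Tian, K. (2020), Acceleration with a ball optimization oracle, arXiv:2003.08078.
7. Cordova, M., de Oliveira, W. and Sagastizábal, C. (2022), Revisiting augmented Lagrangian duals, *Mathematical Programming* 196, 235–277.
8. Dolgopolik, M.V. (2017), Existence of augmented Lagrange multipliers: reduction to exact penalty functions and localization principle, *Mathematical Programming* 166, 297–326.
9. Dolgopolik, M.V. (2024), A universal convergence theorem for primal-dual penalty and augmented Lagrangian methods, arXiv:2412.14269.
10. Gasimov, R.N. (2002), Augmented Lagrangian duality and nondifferentiable optimization methods in nonconvex programming, *Journal of Global Optimization* 24, 187–203.
11. Grapiglia, G.N. and Yuan, Y. (2019), On the complexity of an augmented Lagrangian method for nonconvex optimization, arXiv:1906.05622.
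12. Güler, O. (1992), New proximal point algorithms for convex minimization, *SIAM Journal on Optimization* 2, 649–664.
13. Hochbaum, D.S. and Shanthikumar, J.G. (1990), Convex separable optimization is not much harder than linear optimization, *Journal of the ACM* 37, 843–862.
14. Li, L., Deng, K., Hu, J. and Cui, C. (2026), Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization, arXiv:2611.40934.
15. Monteiro, R.D.C. and Svaiter, B.F. (2013), An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, *SIAM Journal on Optimization* 23, 1092–1125.
16. Nemirovsky, A.S. and Yudin, D.B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.
17. Peng, J.-W., Kasimbeyli, R., Flores-Bazán, F. and Yao, J.-C. (2026), Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation, arXiv:2612.34844.
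18. Richtárik, P. and Li, H. (2026), A sharper theory of ball-proximal optimization: convergence and radius selection, arXiv:2609.35147.
19. Rockafellar, R.T. and Wets, R.J.-B. (1998), *Variational Analysis*, Springer, Berlin.
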